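# Converse theorems for concave likelihood-based regression with finite-support response variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cumulative probability models with a log-concave latent density have a concave log-likelihood, also when the response is interval-censored. We ask whether anything else does. Among regressions that can represent every positive baseline distribution and have an unconstrained coefficient, the answer is no. The ordering of the categories, the common link, the parallel slopes, and the log-concave density can all be deduced from concavity. For an arbitrary censoring pattern, we find the exact number of unconstrained coefficients that concavity permits. We also show that no marginal model for correlated binary responses has a log-likelihood jointly concave in the marginal linear predictors and an association parameter. No latent variable or smoothness is assumed.

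## 1 Introduction

Ekvall and Bottai (2023) study regressions with mass function

$$f_\theta(y\mid x)=R\{b(y,x,\theta)\}-R\{a(y,x,\theta)\},\tag{1}$$

where $R$ is a distribution function with log-concave density and $a$ and $b$ are affine in $\theta$. Their theory and algorithm rest on the concavity of the log-likelihood, which in special cases goes back to Pratt (1981) and Burridge (1981). The form (1) may seem to be one convenient choice among many. A practitioner might hope to keep concavity while allowing category-specific effects under interval-censoring, censoring to sets that are not intervals, or correlated responses. Deciding whether that is possible requires a converse, which starts from concavity and derives the form of the model.

The converses we know of begin with a specified family. Pratt (1981) gives some within the latent-variable model. Sablica et al. (2026) show that the multinomial logit is the only concave member of the normalized-coordinate reference-ratio family. Kalavasis et al. (2026) show that a Gaussian mean observed through a convex partition is unidentifiable exactly when almost all cells are slabs with a common direction. For dependent responses, Lesaffre and Kaufmann (1992) and Hothorn (2024) note that concavity can fail in particular parameterizations of the Gaussian copula.

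By contrast, here the model is an arbitrary map from a convex parameter set to the positive mass functions. Theorem 1 shows that concavity alone produces linear predictors. Theorem 2, the main result, shows that with overlapping censoring sets it produces the cumulative version of (1). Theorem 3 treats every censoring pattern, and Theorem 4 treats dependence. Examples are in Appendix A and proofs in Appendix B.

## 2 Model

Let $\mathcal Y$ be an unordered set of $k$ categories and $\mathcal S$ the set of strictly positive mass functions on $\mathcal Y$. A *model* is a map $\theta\mapsto f_\theta\in\mathcal S$ on a non-empty, open, convex $\Theta\subseteq\mathbb R^d$. It is *identifiable* if the map is one-to-one and *saturated* if the map is onto. It is *concave* if $\ell_y(\theta)=\log f_\theta(y)$ is concave for every $y$. Predictors are suppressed in the notation until they are needed.

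A *censoring pattern* is a family $\mathcal A$ of sets $A\subset\mathcal Y$ with $1<|A|<k$. An observation is either exact or reveals only that $Y\in A$ for some $A\in\mathcal A$. Under coarsening at random (Heitjan and Rubin, 1991), the latter contributes $f_\theta(A)=\sum_{y\in A}f_\theta(y)$ to the likelihood. A concave model is *$\mathcal A$-concave* if $\log f_\theta(A)$ is also concave for every $A\in\mathcal A$. Equivalently, every possible data set has a concave log-likelihood.

The *free directions* form the subspace

$$V=\{v\in\mathbb R^d:\Theta+sv=\Theta\text{ for all }s\in\mathbb R\}.$$

For example, if $\Theta=\Theta_0\times\mathbb R^p$, then each of the $p$ unconstrained regression coefficients gives a free direction. The following three models are identifiable and saturated.

**Example 1** (Cumulative probability models). Let $\mathsf P_\theta(Y\le j)=R(\theta_j)$ with $\theta_1<\dots<\theta_{k-1}$, where $R$ has a strictly positive log-concave density. This model is $\mathcal A$-concave for every pattern of intervals (Ekvall and Bottai, 2023, Theorem 1), and $V$ is spanned by $[1,\dots,1]^{\mathsf T}$.

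**Example 2** (Linear probabilities). Let $\theta$ consist of $k-1$ of the category probabilities. This model is $\mathcal A$-concave for every pattern, but $V=\{0\}$.

**Example 3** (Multinomial logit). Let $\theta$ consist of the $k-1$ log-odds against a reference category. This model is concave, and $V=\mathbb R^{k-1}$.

To describe patterns we use the overlap components of Fulkerson and Gross (1965). Two sets *overlap* if they intersect and neither contains the other. The *components* of $\mathcal A$ are the connected components of the graph that joins overlapping members. The *atoms* of a component are the classes of categories in its union that belong to exactly the same members. A component is *orderable* if its atoms, or equivalently its categories, can be ordered so that every member is an interval. Finally, $\mathcal A$ is *irreducible* if it has one component, its union is $\mathcal Y$, and its atoms are singletons. For $k\ge3$, the pattern of all intervals is irreducible.

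## 3 Consequences of concavity

### 3.1 Linear predictors

**Theorem 1.** *For every concave model there is a matrix $Z$ of rank at most $k-1$ such that $f_\theta=f_{\theta'}$ if and only if $Z\theta=Z\theta'$.*

Thus, at each value of the predictors, a concave regression depends on its parameter only through at most $k-1$ linear predictors, and these are identifiable. This is an analogue, for all concave models with finite support, of the slab characterization of Kalavasis et al. (2026). Unimodality would not suffice, as the binary model with success probability $\theta_1/(\theta_1+\theta_2)$ on $(0,\infty)^2$ shows.

### 3.2 Censored responses

**Theorem 2.** *If (a) $\mathcal A$ is irreducible; (b) the model is saturated and $\mathcal A$-concave; and (c) $f_{\theta+v}\ne f_\theta$ for some $\theta\in\Theta$ and $v\in V$; then the categories can be labeled $1,\dots,k$ so that every member of $\mathcal A$ is an interval and*

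$$\mathsf P_{\theta+v}(Y\le j)=R\{t_j(\theta)+z^{\mathsf T}v\},\qquad \theta\in\Theta,\ v\in V,\ j<k,\tag{2}$$

*for some $z\in\mathbb R^d$, functions $t_j$, and distribution function $R$ with a strictly positive log-concave density. If $\mathcal A$ is the pattern of all intervals, then the $t_j$ are affine.*

Example 1 shows that every such $R$ occurs. With predictors, the theorem takes the following form.

**Corollary 1.** *Let $k\ge3$, let $\mathcal A$ be the pattern of all intervals in $\{1,\dots,k\}$, and let $\theta=(\alpha,\beta)\in\Theta_0\times\mathbb R^p$. If (a) $f_\theta(\cdot\mid x)$ is $\mathcal A$-concave for every $x$; (b) the submodel with $\beta=0$ is saturated and does not depend on $x$; and (c) $f_\theta(\cdot\mid x)$ depends on $\beta$ for some $x$; then*

$$\mathsf P_\theta(Y\le j\mid x)=R\{t_j(\alpha)+z(x)^{\mathsf T}\beta\}$$

*for some function $z$, affine $t_j$, and $R$ with a strictly positive log-concave density.*

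McCullagh (1980) motivates cumulative models partly by the fact that their form survives the merging of adjacent categories. The corollary says they are the only flexible regressions whose concavity survives it. In particular, the parallel slopes assumption cannot be relaxed without losing concavity for some interval-censored data set.

*Remark.* No condition in Theorem 2 can be dropped. For (a), use Example 3 with an empty pattern. For (c), use Example 2 with all pairs among three categories. For saturation, let $Y$ be binomial with two trials and log-odds $\theta\in\mathbb R$. The second derivative of $\log\mathsf P_\theta(Y\le1)$ is $2e^\theta\{(1+2e^\theta)^{-2}-(1+e^\theta)^{-2}\}<0$, so by symmetry all interval probabilities are log-concave. However, $\mathsf P_\theta(Y\le0)\sim e^{-2\theta}$ and $\mathsf P_\theta(Y\le1)\sim2e^{-\theta}$ as $\theta\to\infty$, which contradicts (2).

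For general patterns, define the loss of a component $\mathcal K$ with $n_{\mathcal K}$ atoms by

$$L(\mathcal K)=\begin{cases}0&\mathcal K\text{ has one member}\\ n_{\mathcal K}-2&\mathcal K\text{ has several members and is orderable}\\ n_{\mathcal K}-1&\text{otherwise.}\end{cases}$$

**Theorem 3.** *For every pattern $\mathcal A$, the largest value of $\dim V$ among identifiable, saturated, $\mathcal A$-concave models is*

$$q(\mathcal A)=k-1-\sum_{\mathcal K}L(\mathcal K),$$

*where the sum is over the components of $\mathcal A$. In particular, such a model with $\Theta=\mathbb R^{k-1}$ exists if and only if no two members of $\mathcal A$ overlap.*

By Theorem 1, identifiability can always be arranged by a linear reduction of the parameter. Hence $q(\mathcal A)$ is the largest number of distinct unconstrained effects that one predictor can have.

### 3.3 Dependent responses

Now let $Y\in\{0,1\}^m$, $m\ge2$, be a cluster of binary responses. Let $\theta=(\eta,\gamma)\in\mathbb R^m\times\Gamma$, where $\eta$ comprises the marginal linear predictors and $\gamma$ is meant to govern association. Neither saturation nor censoring is assumed.

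**Theorem 4.** *If (a) the model is concave and (b) $\mathsf P_{\eta,\gamma}(Y_j=1)=R_j(\eta_j)$ for distribution functions $R_1,\dots,R_m$; then $f_{\eta,\gamma}$ does not depend on $\gamma$.*

Known dependence is compatible with concavity, as in the multivariate probit model with a fixed correlation matrix (Prékopa, 1973). The theorem says unknown dependence is not. It covers every copula family and every marginalized random effects model, however $\gamma$ is defined and however small $\Gamma$ is. It does not say that any particular likelihood has several modes.

## Appendix A

### A.1 Depression screening questionnaire example

Ekvall and Bottai (2023) analyze a questionnaire score with values in $\{0,\dots,27\}$. Table A gives $q(\mathcal A)$ for several ways in which such a score could be partially reported.

Table A: Number of unconstrained effects per predictor

| Reports allowed besides the exact score | $q(\mathcal A)$ |
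|---|---|
| Any lower bound | 27 |
| The bands 0–4, 5–9, 10–14, 15–19, 20–27 | 27 |
| These bands, or "at least 8" | 26 |
| Any lower bound or any upper bound | 1 |
| Any interval | 1 |
| Any interval, or "0 or 27" | 0 |

In the third row, the only overlap is between 5–9 and 8–27, which gives an orderable component with three atoms. The last three patterns are irreducible, and the last is not orderable.

### A.2 Missing data example

Suppose $Y$ is a cell in an $I\times J$ table, $I,J\ge2$. If only the column variable can be missing, then $\mathcal A$ consists of the rows and $q(\mathcal A)=IJ-1$. This is the familiar factorization for monotone missingness (Rubin, 1974).

If either variable can be missing, then $\mathcal A$ consists of the rows and the columns and is irreducible. It is not orderable, because two disjoint intervals cannot both meet each of two other disjoint intervals. Thus $q(\mathcal A)=0$, and no saturated $\mathcal A$-concave model can accommodate even one unconstrained effect.

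## Appendix B

For $A\subseteq\mathcal Y$, let $W_A$ be the space of vectors in $\mathbb R^{\mathcal Y}$ that vanish off $A$ and sum to zero. Two mass functions agree off $A$ if and only if their difference is in $W_A$.

A model, not necessarily concave, is a *chart* if it is a homeomorphism onto $\mathcal S$. In a chart, $A$ is *flat* if there is a subspace $N_A$ such that

$$f_\theta-f_{\theta'}\in W_A\iff\theta-\theta'\in N_A.$$

A flat set $A$ is *admissible* if $\log f_\theta(A)$ is concave.

We use invariance of domain repeatedly: a continuous injection from a non-empty open subset of $\mathbb R^a$ into $\mathbb R^b$ requires $a\le b$, and is an open map if $a=b$.

### B.1 Linear predictors

The first lemma shows that Fisher information in a given direction cannot vanish at one point without vanishing everywhere.

**Lemma B.1.** *Suppose the model is concave and twice continuously differentiable, fix $v\in\mathbb R^d$, and let $I(\theta)=\sum_yf_\theta(y)\{\partial_v\ell_y(\theta)\}^2$. If $|\partial_u\ell_y|\le c$ for every $y$ on the segment from $\theta$ to $\theta+u\in\Theta$, then*

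$$I(\theta+u)\le I(\theta)\exp\{c+2(2kc)^{1/2}\}.$$

*Proof.* Differentiating $\sum_yf_\theta(y)=1$ twice gives $I=-\sum_yf_\theta(y)\partial_v^2\ell_y$. Let $\kappa=-\sum_y\partial_u^2\ell_y$. Each Hessian is negative semidefinite, so $(\partial_u\partial_v\ell_y)^2\le\kappa(-\partial_v^2\ell_y)$. By the Cauchy–Schwarz inequality,

$$\partial_uI=\sum_yf_\theta(y)\,\partial_u\ell_y\,(\partial_v\ell_y)^2+2\sum_yf_\theta(y)\,\partial_v\ell_y\,\partial_u\partial_v\ell_y\le(c+2\kappa^{1/2})I.$$

Also $\int_0^1\kappa(\theta+su)\,\mathrm ds\le2kc$, so the integral of $\kappa^{1/2}$ is at most $(2kc)^{1/2}$. Grönwall's inequality gives the result. □

*Proof of Theorem 1.* Suppose $f_{\theta_0}=f_{\theta_1}$ and put $v=\theta_1-\theta_0$. On the segment between the two points, concavity gives $f_\theta(y)\ge f_{\theta_0}(y)$ for all $y$. Both sides sum to one, so $f$ is constant on the segment.

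Convolve each $f_\theta(y)$, as a function of $\theta$, with a smooth log-concave density supported on the ball of radius $\epsilon$. Convolution preserves log-concavity (Prékopa, 1973) and the sum over $y$. We obtain a smooth concave model $f^\epsilon$ on the points at distance more than $\epsilon$ from the complement of $\Theta$.

Let $K\subset\Theta$ be any compact convex set containing the segment. Finite concave functions are locally Lipschitz on open sets. Hence, on $K$, the $\ell_y^\epsilon$ converge uniformly to $\ell_y$ as $\epsilon\to0$, and their gradients are bounded uniformly in small $\epsilon$. At the midpoint $\bar\theta$ of the segment, concavity gives

$$2\{\ell^\epsilon_y(\theta_1)-\ell^\epsilon_y(\bar\theta)\}\le\partial_v\ell_y^\epsilon(\bar\theta)\le2\{\ell^\epsilon_y(\bar\theta)-\ell^\epsilon_y(\theta_0)\},$$

and both bounds tend to zero. Thus $I^\epsilon(\bar\theta)\to0$, and by Lemma B.1, $I^\epsilon\to0$ uniformly on $K$. Since $\{\partial_vf^\epsilon_\theta(y)\}^2\le I^\epsilon(\theta)$ and $K$ is arbitrary, $f$ is constant on every segment in $\Theta$ parallel to $v$.

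The vectors with this property are those for which $\partial_vf=0$ in the distributional sense, so they form a subspace $N$. We have shown that $f_\theta=f_{\theta'}$ if and only if $\theta-\theta'\in N$. On a small ball in a translate of $N^\perp$, $f$ is a continuous injection into $\mathcal S$, so $\dim N^\perp\le k-1$. Take for $Z$ a matrix whose rows are a basis of $N^\perp$. □

**Lemma B.2.** *An identifiable, saturated, $\mathcal A$-concave model is a chart in which every member of $\mathcal A$ is admissible.*

*Proof.* Theorem 1 gives $d\le k-1$. A locally Lipschitz map from a space of lower dimension cannot be onto $\mathcal S$, so $d=k-1$, and $f$ is a homeomorphism by invariance of domain. Merging the categories in $A\in\mathcal A$ gives a concave model, and Theorem 1 applied to that model says $A$ is flat. □

### B.2 Connected censoring patterns

**Lemma B.3.** *If $A$ and $B$ are flat in a chart, then $f_\theta-f_{\theta'}\in W_A+W_B$ if and only if $\theta-\theta'\in N_A+N_B$. In particular, if $A$ and $B$ intersect, then $A\cup B$ is flat.*

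*Proof.* Suppose $\theta'-\theta=u+v$ with $u\in N_A$ and $v\in N_B$. Because $\Theta$ is open and convex, the path from $\theta$ to $\theta'$ with alternating steps $u/n$ and $v/n$ stays in $\Theta$ for large $n$. Each step changes $f$ by an element of $W_A$ or $W_B$. The same argument, applied to the inverse of $f$ on the relatively open and convex $\mathcal S$, gives the other direction. Lastly, $W_A+W_B=W_{A\cup B}$ when $A$ and $B$ intersect. □

**Lemma B.4.** *In a chart, let $\mathcal K$ be a family of at least two admissible sets that is connected by overlaps and has union $\mathcal Y$. For any subspace $V'\subseteq V$, one of the following holds:*

1. *$f_{\theta+v}(E)=f_\theta(E)$ for every atom $E$, $\theta\in\Theta$, and $v\in V'$; or*
2. *there are a chain $\emptyset=S_0\subsetneq\dots\subsetneq S_l=\mathcal Y$, an increasing homeomorphism $R:\mathbb R\to(0,1)$, and a non-zero linear $\lambda:V'\to\mathbb R$ such that every member of $\mathcal K$ has the form $S_b\setminus S_a$ and, for $0<j<l$, $\theta\in\Theta$, and $v\in V'$,*

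$$f_{\theta+v}(S_j)=R[R^{-1}\{f_\theta(S_j)\}+\lambda(v)].$$

*Proof.* For $v\in V'$, define the bijection $T_v$ of $\mathcal S$ by $T_vf_\theta=f_{\theta+v}$. For every flat $B$,

$$\pi-\pi'\in W_B\iff T_v\pi-T_v\pi'\in W_B.\tag{3}$$

*Step 1: one probability evolves on its own.* List the members of $\mathcal K$ so that each after the first overlaps an earlier one. Let $A$ be the first member at which the running union becomes $\mathcal Y$, and let $M$ be the union of the earlier members. Then $M$ is flat by Lemma B.3. With $C=\mathcal Y\setminus M$, the sets $C$, $A\setminus C$, and $\mathcal Y\setminus A$ are non-empty and partition $\mathcal Y$. Therefore, for $\pi,\pi'\in\mathcal S$,

$$\pi(C)<\pi'(A)\iff\text{some element of }\mathcal S\text{ agrees with }\pi\text{ off }M\text{ and with }\pi'\text{ off }A.$$

By (3), the right-hand side is unchanged when $T_v$ is applied to $\pi$ and $\pi'$. So $T_v$ maps $\{\pi:\pi(C)<\pi'(A)\}$ onto $\{\pi:\pi(C)<(T_v\pi')(A)\}$. These sets increase strictly with their thresholds, and hence $\pi'(A)\le\pi''(A)$ if and only if $(T_v\pi')(A)\le(T_v\pi'')(A)$. Thus there is an increasing homeomorphism $\phi_v$ of $(0,1)$ with

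$$(T_v\pi)(A)=\phi_v\{\pi(A)\}.$$

Extend it to $[0,1]$ by continuity. Note that $\phi_{v+w}=\phi_v\circ\phi_w$ and that $\phi_v(u)$ is continuous in $v$.

*Step 2: the link.* Suppose $\phi_v$ has a fixed point $f_\theta(A)\in(0,1)$. Then the concave function $s\mapsto\log f_{\theta+sv}(A)$ is constant on the integers, and hence constant. Any $\theta'\in\Theta$ can be written $(1-\epsilon)\theta''+\epsilon\theta$ with $\theta''\in\Theta$ and $0<\epsilon<1$, so

$$\log f_{\theta'+sv}(A)\ge(1-\epsilon)\log f_{\theta''}(A)+\epsilon\log f_{\theta+sv/\epsilon}(A).$$

The left-hand side is concave and bounded below in $s\in\mathbb R$, so it is constant too. Thus $\phi_{sv}$ is the identity for every $s$.

Consequently, if some $\phi_{v_1}$ is not the identity, then no $\phi_{sv_1}$ with $s\ne0$ has a fixed point in $(0,1)$. In that case we use the classical solution of the translation equation (Aczél, 1966). The function $R(s)=\phi_{sv_1}(1/2)$ is continuous and one-to-one, and it is increasing after a possible change of sign of $v_1$. Its limits at $\pm\infty$ are fixed by $\phi_{v_1}$, so they are 0 and 1. Put $\lambda(v)=R^{-1}\{\phi_v(1/2)\}$. Since the maps commute,

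$$\phi_v\{R(s)\}=R\{s+\lambda(v)\}.\tag{4}$$

Hence $\lambda$ is additive and continuous, so it is linear, and $\lambda(v_1)=1$.

*Step 3: propagation.* Call $S\subseteq\mathcal Y$ a *cut* if $(T_v\pi)(S)=\phi_v\{\pi(S)\}$ for all $\pi\in\mathcal S$ and $v\in V'$. The sets $\emptyset$, $A$, and $\mathcal Y$ are cuts. Say $S$ *splits* $B$ if $B$ meets both $S$ and its complement. We claim:

$$\text{if a cut }S\text{ splits }B\in\mathcal K,\text{ then }S\setminus B\text{ and }S\cup B\text{ are cuts.}\tag{5}$$

Indeed, as $\pi'$ ranges over $(\pi+W_B)\cap\mathcal S$, the value $\pi'(S)$ ranges over the open interval from $\pi(S\setminus B)$ to $\pi(S\cup B)$. By (3), $\phi_v$ maps this interval onto the corresponding interval for $T_v\pi$. It therefore maps endpoints to endpoints, which is (5).

*Step 4: every $\phi_v$ is the identity.* The cuts are now the sets whose probability is invariant. Among partitions of $\mathcal Y$ into cuts that refine $\{A,\mathcal Y\setminus A\}$, take one with the most blocks. If $B\in\mathcal K$ is not contained in a block, then every block $E$ that meets $B$ splits it. By (5), $E\setminus B$ is a cut, and by subtraction so is $E\cap B$. Maximality gives $E\subseteq B$.

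Thus each member of $\mathcal K$ is contained in a block or is a union of blocks. A subset of a block cannot overlap a union of blocks, and $A$ is such a union. By connectedness, all members are unions of blocks. So are the atoms, which gives point 1.

*Step 5: some $\phi_v$ is not the identity.* Take a maximal chain $S_0\subsetneq\dots\subsetneq S_l$ of cuts that includes $A$, with blocks $E_j=S_j\setminus S_{j-1}$. Suppose $B\in\mathcal K$ is not contained in a block, and let $E_a$ and $E_b$, $a<b$, be the first and last blocks it meets. Then $S_j$ splits $B$ for $a\le j<b$. Since

$$S_{a-1}\subseteq S_a\setminus B\subsetneq S_a,\qquad S_{b-1}\subsetneq S_{b-1}\cup B\subseteq S_b,$$

(5) and maximality give $E_a\cup E_b\subseteq B$.

Suppose next that $F=E_j\setminus B$ is non-empty for some $a<j<b$, and put $D=S_{j-1}\setminus B$. The sets $D$, $F$, and $B$ are disjoint. By (5) applied to $S_{j-1}$ and $S_j$, all of $D$, $D\cup B$, $D\cup F$, and $D\cup F\cup B$ are cuts. Computing $(T_v\pi)(B)$ in two ways gives

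$$\phi_v\{\pi(D\cup B)\}-\phi_v\{\pi(D)\}=\phi_v\{\pi(D\cup F\cup B)\}-\phi_v\{\pi(D\cup F)\}.$$

Let $\pi(B)$ and $\pi(F)$ both tend to $1/2$. Then $\phi_v(1/2)=1-\phi_v(1/2)$, so every $\phi_v$ fixes $1/2$, contradicting Step 2. Hence $B=S_b\setminus S_{a-1}$. Connectedness now shows, as in Step 4, that every member has this form. Together with (4), this gives point 2. □

*Proof of Theorem 2.* By Theorem 1 and Lemma B.2, the model parameterized by $Z\theta$ is a chart in which the members of $\mathcal A$ are admissible. Since the members are proper subsets with union $\mathcal Y$, there are at least two. Apply Lemma B.4 with $\mathcal K=\mathcal A$ and $V'=ZV$. The atoms are singletons, so condition (c) rules out point 1. In point 2, each $S_j\setminus S_{j-1}$ lies within an atom and is therefore a single category, which we label $j$. This gives (2) with $t_j(\theta)=R^{-1}\{f_\theta(S_j)\}$ and $z^{\mathsf T}v=\lambda(Zv)$.

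Pick $v_1\in V$ with $z^{\mathsf T}v_1=1$. By saturation, for every $h>0$ there is a $\theta$ with $t_1(\theta)=0$ and $t_2(\theta)=h$. Then

$$s\mapsto h^{-1}f_{\theta+sv_1}(2)=h^{-1}\{R(s+h)-R(s)\}$$

is a log-concave probability density. The corresponding distributions converge weakly to $R$ as $h\to0$. A non-degenerate weak limit of log-concave distributions on $\mathbb R$ has a log-concave density (Dharmadhikari and Joag-Dev, 1988, Chapter 2). That density is strictly positive because $R$ is strictly increasing.

Finally, suppose $\mathcal A$ is the pattern of all intervals. The model for the indicator of $Y\le j$ is then concave, so Theorem 1 gives $t_j(\theta)=\psi(u^{\mathsf T}\theta)$ for some vector $u$ and function $\psi$. By (2), $\psi(u^{\mathsf T}\theta+su^{\mathsf T}v_1)=\psi(u^{\mathsf T}\theta)+s$ for all $s$. Hence $u^{\mathsf T}v_1\ne0$ and $\psi$ is affine. □

*Proof of Corollary 1.* Apply Theorem 2 at each $x$ where the model depends on $\beta$. Adjacent categories remain adjacent, so the labeling is the given one or its reverse. A reversal is undone by replacing $R$ with $1-R(-\,\cdot)$ and changing signs. Thus

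$$\mathsf P_\theta(Y\le j\mid x)=R_x\{t_{j,x}(\alpha)+z(x)^{\mathsf T}\beta\}$$

with $t_{j,x}$ affine. By (b), $R_x\circ t_{1,x}$ does not depend on $x$ and takes every value in $(0,1)$. The $t_{1,x}$ are therefore onto $\mathbb R$ and are increasing affine functions of each other. After a change of location and scale in each $R_x$, they coincide. Then the $R_x$ coincide, and by (b) so do the $t_{j,x}$ for each $j$. At the remaining $x$, take $z(x)=0$. □

### B.3 General censoring patterns

**Lemma B.5.** *Every non-empty pattern has a component $\mathcal K$, with union $U$, such that every member outside $\mathcal K$ contains $U$ or is disjoint from it.*

*Proof.* Suppose a set $B$ overlaps no member of some component and contains one of its members, $A$. If $A'$ is a member overlapping $A$, then $B$ meets $A'$ and is not contained in it, so $B\supseteq A'$. By connectedness, $B$ contains the union of that component.

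Choose $\mathcal K$ with $|U|$ minimal, preferring a component with several members in case of ties. Let $B$ belong to another component, with union $U'$, and suppose $B$ meets some $A\in\mathcal K$. If $B\supseteq A$, then $B\supseteq U$ by the first paragraph. Otherwise $B\subsetneq A$, and the same argument gives $U'\subseteq A\subseteq U$. By minimality these three sets are equal. Then $\mathcal K=\{A\}$, while the component of $B$ has several members, contrary to the choice of $\mathcal K$. □

*Proof of Theorem 3.* We show by induction on $k$ that $\dim V\le q(\mathcal A)$ in every chart where the members of $\mathcal A$ are admissible, and that equality holds in some $\mathcal A$-concave chart. By Lemma B.2 this suffices. If $\mathcal A$ is empty, which includes the trivial case $k=1$, then a chart has dimension $k-1=q(\mathcal A)$ and Example 3 gives equality.

Otherwise, take $\mathcal K$ and $U$ from Lemma B.5 and merge $U$ into one category. Let $\bar{\mathcal A}$ consist of the images $\bar B$ of the members $B\ne U$ outside $\mathcal K$. If $U$ is itself a member, it forms a component with no loss. Merging does not affect the overlaps, the number of atoms, or the orderability of the remaining components. Hence

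$$q(\mathcal A)=q(\bar{\mathcal A})+|U|-1-L(\mathcal K).\tag{6}$$

For the upper bound, note that $U$ is flat by Lemma B.3. The merged model is therefore a bijection from the image of $\Theta$ in $\mathbb R^d/N_U$ onto the positive mass functions on the merged categories. It is a chart because the two quotient maps are continuous and open. Two merged mass functions agree off $\bar B$ exactly when the original ones differ by an element of $W_B+W_U$. Lemma B.3 then shows $\bar B$ is flat, and its log-probability is still concave. The image of $V$ consists of free directions, so by induction

$$\dim V-\dim(V\cap N_U)\le q(\bar{\mathcal A}).\tag{7}$$

Next fix $\theta_0\in\Theta$. For $w\in N_U$ with $\theta_0+w\in\Theta$, define $h_w(y)=f_{\theta_0+w}(y)/f_{\theta_0}(U)$, $y\in U$. This is a chart on $U$ in which $V\cap N_U$ consists of free directions. We claim

$$\dim(V\cap N_U)\le|U|-1-L(\mathcal K).\tag{8}$$

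If $\mathcal K$ has one member, this holds because the chart has dimension $|U|-1$. Otherwise, the members of $\mathcal K$ are admissible in $h$ and Lemma B.4 applies. It gives a subspace $V_0\subseteq V\cap N_U$ along which all atom probabilities are constant. Under point 1, $V_0=V\cap N_U$. Under point 2, $\mathcal K$ is orderable and $V_0=\ker\lambda$ has codimension one. The map $w\mapsto h_w$ is a continuous injection of $V_0$ into an affine space of dimension $|U|-n_{\mathcal K}$. So $\dim V_0\le|U|-n_{\mathcal K}$, which proves (8). Equations (6)–(8) give the upper bound.

For attainment, construct a model $h$ on $U$ as follows. Model the atom by Example 1 if $\mathcal K$ has several members and is orderable, and by Example 2 if it is not orderable. If $\mathcal K$ has one member, there is only one atom. Within each atom use Example 3, with separate parameters. The free directions of $h$ have dimension $|U|-1-L(\mathcal K)$.

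Let $\bar f$ attain $q(\bar{\mathcal A})$, again with separate parameters. Put $f(y)=\bar f(y)$ off $U$ and $f(y)=\bar f(U)h(y)$ on $U$. This is a chart. The probability of each category and each member of $\mathcal A$ is a product of log-concave functions, and $\dim V=q(\mathcal A)$ by (6). □

### B.4 Dependent responses

Throughout this section the conditions of Theorem 4 hold. The idea is that the margins nearly determine the joint distribution unless two linear predictors are both moderate. At large scales, that region is too thin to carry any dependence on $\gamma$.

Fix $\gamma_0,\gamma_1\in\Gamma$. Let $g_y(\eta)$, $h_y(\eta)$, and $q_y(\eta)$ denote $f_{\eta,\gamma}(y)$ at $\gamma_0$, $\gamma_1$, and their midpoint, respectively. With $\varphi$ the standard normal density on $\mathbb R^m$ and $\sigma>0$, define

$$G_y=\int g_y(\sigma w)\varphi(w)\,\mathrm dw,\qquad\mu_y(\mathrm dw)=G_y^{-1}g_y(\sigma w)\varphi(w)\,\mathrm dw.$$

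Define $H_y$ and $\nu_y$ from $h_y$, and $Q_y$ from $q_y$, in the same way. Put $\Delta=\max_y|G_y-H_y|$.

By condition (b), as $\sigma\to\infty$, $g_y(\sigma w)$ and $h_y(\sigma w)$ tend almost everywhere to the indicator of an orthant. Hence $G_y,H_y\to2^{-m}$ and $\Delta\to0$. We take $\sigma$ large enough that all $G_y,H_y\ge2^{-m-1}$. The constants $c_1,c_2,\dots$ depend only on $m$.

The next proof adapts the derivation of transport inequalities from the Prékopa–Leindler inequality by Maurey (1991) and Bobkov and Ledoux (2000).

**Lemma B.6.** *For every $y$ there is a coupling $(X,X')$ of $\mu_y$ and $\nu_y$ with $\mathbb E\|X-X'\|^2\le c_1\Delta^2$.*

*Proof.* The Prékopa–Leindler inequality says $\int u_0\int u_1\le(\int u)^2$ for non-negative measurable functions satisfying $u_0(w)u_1(w')\le u\{(w+w')/2\}^2$. Let $a$ and $b$ be bounded and continuous with $a(w)+b(w')\le\|w-w'\|^2/4$. With $\bar w=(w+w')/2$, concavity and a direct calculation give, respectively,

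$$g_y(\sigma w)h_y(\sigma w')\le q_y(\sigma\bar w)^2,\qquad\varphi(w)\varphi(w')e^{\|w-w'\|^2/4}=\varphi(\bar w)^2.$$

Therefore

$$\int e^a\,\mathrm d\mu_y\int e^b\,\mathrm d\nu_y\le Q_y^2/(G_yH_y).\tag{9}$$

Taking $a=b=0$ shows that every $Q_y-(G_yH_y)^{1/2}$ is non-negative. Since $G_y$, $H_y$, and $Q_y$ each sum to one over $y$, these differences sum to $\sum_y(G_y^{1/2}-H_y^{1/2})^2/2\le c_2\Delta^2$. Thus (9) and Jensen's inequality give $\int a\,\mathrm d\mu_y+\int b\,\mathrm d\nu_y\le c_3\Delta^2$. By Kantorovich duality (Villani, 2003, Theorem 1.3), the supremum of the left-hand side over $a$ and $b$ is the minimum of $\mathbb E\|X-X'\|^2/4$ over couplings. □

*Proof of Theorem 4.* We first show that $\Delta$ is exponentially small in $\sigma$, using a standard logarithmic cutoff. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1/2]$ and zero on $[1,\infty)$, and set $\psi(\infty)=0$. For $0<\delta<1$ let

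$$\chi(w)=\prod_{i<j}\psi\left\{\frac{\log(w_i^2+w_j^2)}{2\log\delta}\right\}.$$

Then $\chi$ is smooth, and the spectral norm of its Hessian is bounded by some $C_\delta<\infty$. Each factor is one outside a disc of radius $\delta^{1/2}$ in its two variables. In polar coordinates, its squared gradient has planar integral $O(1/|\log\delta|)$. Since $\nu_y$ has density at most $2^{m+1}\varphi$, for all small enough $\delta$ we have, uniformly in $\sigma$,

$$\int\chi\,\mathrm d\nu_y\ge\frac12,\qquad\int\|\nabla\chi\|^2\,\mathrm d\nu_y\le\frac{c_4}{|\log\delta|}.$$

A Taylor expansion of $\chi(X)$ around $X'$, the Cauchy–Schwarz inequality, and Lemma B.6 now give

$$\left|\int\chi\,\mathrm d(\nu_y-\mu_y)\right|\le\frac{c_5\Delta}{|\log\delta|^{1/2}}+c_1C_\delta\Delta^2.\tag{10}$$

On the other hand,

$$\int\chi\,\mathrm d(\nu_y-\mu_y)=\frac{G_y-H_y}{G_y}\int\chi\,\mathrm d\nu_y+\frac1{G_y}\int\chi(w)\{h_y(\sigma w)-g_y(\sigma w)\}\varphi(w)\,\mathrm dw.\tag{11}$$

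Where $\chi(w)\ne0$, there is an $i$ such that $|w_j|>\delta/2$ for all $j\ne i$. At $\eta=\sigma w$, and for any $\gamma$, the event that $Y_j=\mathbb I(w_j>0)$ for all $j\ne i$ then fails with probability at most

$$\tau=\sum_{j=1}^m\{R_j(-\sigma\delta/2)+1-R_j(\sigma\delta/2)\}.$$

So either $g_y(\sigma w)$ and $h_y(\sigma w)$ both lie in $[0,\tau]$, or both lie in $[P-\tau,P]$, where $P=\mathsf P(Y_i=y_i)$ does not depend on $\gamma$. The last term in (11) is thus at most $2^{m+1}\tau$ in absolute value. Choosing $y$ to attain $\Delta$ and combining (10) and (11),

$$\frac\Delta2\le\frac{c_5\Delta}{|\log\delta|^{1/2}}+c_1C_\delta\Delta^2+2^{m+1}\tau.$$

Fix $\delta$ so small that the first term on the right is at most $\Delta/8$. Because $\Delta\to0$, the second is also at most $\Delta/8$ for large $\sigma$. Hence $\Delta\le2^{m+3}\tau$.

With the other parameters held fixed, each of $R_j$ and $1-R_j$ is a finite sum of log-concave functions of $\eta_j$. A log-concave function that tends to zero in a tail does so exponentially fast. Therefore $\tau$, and with it $\Delta$, is exponentially small in $\sigma$.

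Finally, let $\xi$ be smooth with compact support in $\mathbb R^m$. By Lemma B.6,

$$\sigma^m\left|\int\xi(\sigma w)\,(\mu_y-\nu_y)(\mathrm dw)\right|\le\sigma^{m+1}c_1^{1/2}\Delta\sup\|\nabla\xi\|\to0.$$

After the substitution $\eta=\sigma w$, the left-hand side tends to $2^m\varphi(0)\,|\int\xi(g_y-h_y)\,\mathrm d\eta|$. Since $\xi$ is arbitrary and the functions are continuous, $g_y=h_y$ for every $y$. □
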